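# Bartlett-Corrected Empirical Likelihood Inference for the AUC from Ranked Set Samples

Claude

*Autonomous unpublished manuscript*

**Summary.** The area under the receiver operating characteristic curve (AUC) measures how well a continuous marker separates diseased from non-diseased subjects. Under ranked set sampling (RSS), existing empirical likelihood (EL) intervals for the AUC rest on first-order limits, with no bound on the coverage error. We study the EL that reweights every rank stratum of both groups. Its log ratio has an unscaled chi-square limit. We prove that an explicit, estimated Bartlett correction gives coverage error $O(N^{-2})$, where $N$ is the smallest stratum size. The bound covers balanced and unbalanced designs with strata of comparable size. It is uniform over the quality of ranking and over continuous populations with a given overlap, and it needs no smoothing. To our knowledge it is new even for simple random sampling. We also show that the existing scaled EL interval is in general not Bartlett correctable.

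## 1 Introduction

Let $X\sim F$ and $Y\sim G$ be continuous test results of a non-diseased and a diseased subject. The AUC equals $\delta_0=\Pr(X<Y)$ [1] and is usually estimated by the Mann–Whitney (MW) statistic.

Several EL [2] intervals for the AUC are available under simple random sampling (SRS). First, Qin and Zhou [3] apply EL to estimated placement values and obtain a scaled chi-square limit. Second, the jackknife EL of Jing et al. [4] removes the scale. Lastly, Zhao et al. [5] obtain an unscaled limit from two-sample EL. These are all first-order results.

RSS [6] uses inexpensive rankings to decide which units to measure. Moon, Wang and Lim [7] carry the method of [3] over to RSS. Their main theorem states that, for fixed set sizes, the EL ratio multiplied by an estimated scale converges to $\chi^2_1$. Ayodele [8] considers jackknife EL for balanced RSS. For one-sample problems, Ahn et al. [9] propose fixing the total probability of each rank stratum.

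This paper concerns the accuracy of the coverage. EL is Bartlett correctable for smooth functions of means [10] and for a difference of two means [11], but the AUC is neither. The closest result is due to He and Lam [12]. They derive the correction for von Mises functionals of one i.i.d. sample, with error $O(N^{-3/2})$, under conditions that include the validity of an Edgeworth expansion. Validity is the main difficulty here. The expansions for U-statistics and symmetric statistics in [13–15] stop just beyond order $N^{-1}$. Moreover, with equal stratum sizes the standardized MW statistic lies on a lattice of span of order $N^{-3/2}$, so no continuous function approximates its distribution function uniformly to $o(N^{-3/2})$.

We nevertheless obtain coverage error $O(N^{-2})$. The endpoints of the interval contain the estimated standard error. This creates an interaction of infinite rank between observations of the same group, which removes the lattice effect. We exploit the interaction through the symmetrization method of Götze [16] and Bickel et al. [14]. Smoothing by lower-order terms has been observed in other problems, for example in [17].

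Section 2 defines the method and states the theorems. Section 3 compares it with the scaled EL, and Section 4 discusses limitations. Proofs are in Appendix A.

## 2 Methods

### 2.1 Ranked Set Sampling

The data are independent observations

$$X_{[i]j}\sim F_{[i]}\quad(i\le m,\ j\le k_i),\qquad Y_{[r]s}\sim G_{[r]}\quad(r\le n,\ s\le l_r).$$

The set sizes $m$ and $n$ are fixed, and $F$ and $G$ are continuous. Rankings may be imperfect but are consistent, meaning that $F=m^{-1}\sum_iF_{[i]}$ and $G=n^{-1}\sum_rG_{[r]}$. Balanced RSS (BRSS) has $k_i\equiv k$ and $l_r\equiv l$, and SRS is the case $m=n=1$.

We index all $m+n$ strata by $h$. Stratum $h$ has size $N_h$, law $P_h$ and empirical law $\widehat P_h$. Put $N=\min_hN_h$ and $\rho_h=N_h/N$. The higher-order results use two conditions.

* **(C1)** The populations overlap: $\int\min(dF,dG)\ge c_*>0$.
* **(C2)** The strata have comparable sizes: $\max_h\rho_h\le C_*$.

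For fixed populations, (C1) says only that $F$ and $G$ are not mutually singular.

### 2.2 Empirical Likelihood Method for AUC with Balanced and Unbalanced RSS

We combine two-sample EL [2, 5] with the stratum constraints of [9]. Let $\phi(x,y)=1\{x<y\}$. Give the observations positive weights $p_{ij}$ and $p'_{rs}$ that sum to one within each stratum, and define

$$\ell(\delta)=\inf\Big\{-2\sum_{i,j}\log(k_ip_{ij})-2\sum_{r,s}\log(l_rp'_{rs}):\ \frac1{mn}\sum_{i,j,r,s}p_{ij}p'_{rs}\phi(X_{[i]j},Y_{[r]s})=\delta\Big\},$$

with $\inf\emptyset=\infty$. Uniform weights give the MW estimator $\widehat\delta$, at which $\ell$ vanishes.

Regard each observation $W_i$ as a pair $w=(h,z)$ of stratum and value. We work with measures $Q=\sum_h\rho_hQ_h$, where $Q_h$ is a probability measure on stratum $h$. In particular, $P=\sum\rho_hP_h$ and $\widehat P=\sum\rho_h\widehat P_h$. Let $c_h=1/(m\rho_h)$ for non-diseased strata and $c_h=1/(n\rho_h)$ for diseased strata. Define a symmetric kernel by

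$$K\big((h,z),(h',z')\big)=c_hc_{h'}\phi(z,z')\qquad(h\text{ non-diseased},\ h'\text{ diseased}),$$

with $K=0$ within each group. Then $\theta(Q)=\frac12\iint K\,dQ\,dQ$ satisfies $\theta(P)=\delta_0$ and $\theta(\widehat P)=\widehat\delta$.

Let $\Pi$ subtract the $Q_h$-mean on each stratum, and let $\langle f,g\rangle=\int fg\,dQ$. Put $\psi=\Pi\int K(\cdot,w')\,dQ(w')$, which is a weighted and centered placement value. Let $A$ be $K$ centered by $\Pi$ in both arguments, and write $Af=\int A(\cdot,w')f(w')\,dQ(w')$. Finally, put $\sigma^2(Q)=\langle\psi,\psi\rangle$, $\sigma=\sigma(P)$ and $\widehat\sigma=\sigma(\widehat P)$.

**Theorem 1.** *If $N\to\infty$ and $\liminf\sigma>0$, then $\ell(\delta_0)\to\chi^2_1$ in distribution.*

Theorem 1 is the RSS counterpart of the limit in [5]. It places no restriction on the ratios of the stratum sizes.

### 2.3 Bartlett Correction

With every quantity evaluated at $Q$, define

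$$\mu_j=\frac{\int\psi^j\,dQ}{\sigma^j},\qquad v_h=\frac{\int\psi^2\,dQ_h}{\sigma^2},\qquad \beta=\sum_hv_h,\qquad \nu=\sum_h\rho_hv_h^2,$$

$$\lambda_1=\frac{\langle\psi,A\psi\rangle}{\sigma^3},\quad\lambda_2=\frac{\langle\psi^2,A\psi\rangle}{\sigma^4},\quad\lambda_3=\frac{\langle A\psi,A\psi\rangle}{\sigma^4},\quad\lambda_4=\frac{\iint A^2\,dQ\,dQ}{\sigma^2},$$

$$b(Q)=\frac{\mu_4}2-\frac{\mu_3^2}3+\beta-\nu+2\lambda_2+\lambda_3-\mu_3\lambda_1-\frac{\lambda_1^2}4-\frac{\lambda_4}2.\tag{1}$$

Apart from the stratification term $\beta-\nu$, this agrees with the one-sample formula of [12]. Let $b=b(P)$ and $\widehat b=b(\widehat P)$, with $\widehat b=0$ if $\widehat\sigma=0$. Computing $\widehat b$ takes only single and double sums over the data. Our main result follows.

**Theorem 2.** *Assume (C1) and (C2). Let $0<\alpha<1$ and $x=\Phi^{-1}(1-\alpha/2)$. There is a constant $C$, depending only on $m,n,c_*,C_*$ and $\alpha$, such that*

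$$\Big|\Pr\{\ell(\delta_0)\le x^2\}-(1-\alpha)+\frac{b\,x\,\Phi'(x)}N\Big|\le\frac C{N^2},\tag{2}$$

$$\Big|\Pr\big\{\ell(\delta_0)\le x^2(1+\widehat b/N)\big\}-(1-\alpha)\Big|\le\frac C{N^2}.\tag{3}$$

The proposed $100(1-\alpha)\%$ confidence interval is therefore

$$CI_\alpha=\big\{\delta:\ \ell(\delta)\le(1+\widehat b/N)\chi^2_{1,1-\alpha}\big\}.$$

As an example, take SRS with $F=G$ and equal sample sizes. Then $\mu_3=\lambda_1=0$, $\mu_4=9/10$, $v_h=1/2$ and $(\lambda_2,\lambda_3,\lambda_4)=(-1/5,1/10,1)$. Hence $b=3/20$, and the uncorrected error has exact order $N^{-1}$.

## 3 Comparison Studies

We compare $CI_\alpha$ analytically with the interval of [7], whose scale is evaluated at $\widehat\delta$ as in that paper. Let $s_j$ be the $j$th central moment of $F(Y)$.

**Proposition 1.**

*(i) Assume BRSS with $k/l$ fixed, and (C1). The scaled EL interval has coverage $1-\alpha+N^{-1}p(x)\Phi'(x)+O(N^{-2})$, where $p$ is a polynomial whose coefficient of $x^5$ is*

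$$-\Big(\frac{\mu_3}3+\frac{\lambda_1}2-\frac{\sigma s_3}{3s_2^2}\Big)^2.\tag{4}$$

*This coefficient can be nonzero. Multiplying the critical value by $1+b'/N$, for a constant $b'$, does not change it.*

*(ii) Let $F=G$, $m=n=2$ and $(k_1,k_2,l_1,l_2)=(k,3k,2k,2k)$, with perfect ranking. Then the scaled statistic of [7, Theorem 2] converges to $\frac76\chi^2_1$.*

Part (i) shows that no Bartlett factor gives the scaled interval the accuracy (3) in general. Part (ii) shows that the limit stated in [7] for unbalanced designs needs a different scale. Theorems 1 and 2 both apply to that design.

The overlap condition cannot be omitted from Theorem 2.

**Proposition 2.** *Take SRS with both sample sizes equal to $N$. Let $G$ be uniform on $(0,1)$ and $F$ uniform on $(-1,0)\cup(1,2)$. Then, for some $c>0$, the coverage error of $CI_\alpha$ is at least $cN^{-1/2}$ for infinitely many $N$.*

## 4 Discussion

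Reweighting all strata yields one procedure for balanced and unbalanced RSS. It depends only on the pooled ranks and stratum labels, and it has no bandwidth. Its coverage error is $O(N^{-2})$ whatever the quality of the ranking.

Our results are theoretical, and we have not assessed small-sample performance by simulation. The constant in Theorem 2 may grow as the overlap shrinks, so the theorem does not cover an AUC tending to one with $N$. That case and growing set sizes are left for future work.

## Appendix A Proof of Theorems

Put $\varepsilon=N^{-1/2}$ and $\zeta=(\widehat P-P)/\varepsilon$. We write $\zeta(f)=\int f\,d\zeta$ and $A(\zeta,\zeta)=\iint A\,d\zeta\,d\zeta$, and similarly for other kernels. Since $\zeta$ has mass zero on each stratum, kernels in such forms may be centered freely.

Call a functional of $Q$ *regular* if it is a polynomial in integrals $\int f\,dQ^{\otimes d}$ with bounded kernels, and in inverse square roots of such integrals that are positive and bounded away from zero at $P$. Set

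$$d_1=\mu_3+2\lambda_1,\qquad d_2=\mu_3+3\lambda_1,\qquad d_3=2\lambda_2+\lambda_3-\nu,$$

$$H_3=\frac{\mu_3}3+\frac{\lambda_1}2=\frac{d_1}2-\frac{d_2}6,\qquad H_4=-\frac{\mu_4}4-\frac{d_3}2.$$

As in [12], we expand the endpoints of the interval through a fixed-point equation.

**Lemma 1.** *Let $\sigma(Q)\ge c>0$. There is a function $\Theta(Q,y)=\theta(Q)+\sum_{j\ge1}a_j(Q)y^j$, analytic and bounded on $|y|\le y_0$, where $y_0$ and the bound depend only on $c$. The $a_j$ are regular, and, with all quantities evaluated at $Q$,*

$$a_1=-\sigma,\qquad a_2=\sigma H_3,\qquad a_3=\sigma(H_4+2H_3^2).$$

*If $\widehat\sigma\ge c$ and $0<y\le y_0$, then $\{\delta:\ell(\delta)\le Ny^2\}=[\Theta(\widehat P,y),\Theta(\widehat P,-y)]$.*

*Proof.* For a complex function $u$ with $\|u\|_\infty\le1/2$, let

$$f_u=\int K(\cdot,w')\{1+u(w')\}\,dQ(w'),\qquad\psi_u=f_u-\int f_u(1+u)\,dQ_h\ \text{ on stratum }h.$$

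Since $\sum\rho_hc_h=1$ in each group, $\psi_u$ is bounded and Lipschitz in $u$, with constant $Cc_h\le C$ on stratum $h$. For small complex $\tau$, the contraction principle gives a unique solution $u_\tau$ of

$$1+u=(1+\tau\psi_u)^{-1}.\tag{A1}$$

It is analytic in $\tau$ and is $O(c_h|\tau|)$ on stratum $h$. Integrating $(1+u)(1+\tau\psi_u)=1$ gives

$$\Big(\int u\,dQ_h\Big)\Big(1-\tau\int f_u(1+u)\,dQ_h\Big)=0,$$

so $u_\tau$ has mean zero on every stratum.

Let $D(u)=\int\{u-\log(1+u)\}\,dQ$ and $\theta_\tau=\theta((1+u_\tau)Q)$. Because $\sum\rho_hc_h^2\le2$, the function $2D(u_\tau)/\tau^2$ is analytic and bounded. It equals $\sigma^2(Q)$ at zero. Hence $y=\tau\{2D(u_\tau)/\tau^2\}^{1/2}$ has an analytic inverse $\tau(y)$ on a disc depending only on $c$. Define $\Theta(Q,y)=\theta_{\tau(y)}$. Solving (A1) recursively and inverting the series shows that the $a_j$ are regular.

To compute them, rescale $K$ so that $\sigma(Q)=1$. By (A1), $u_\tau=-\tau\psi+\tau^2(\Pi\psi^2+A\psi)+O(\tau^3)$. The function $\Pi\psi^2+A\psi$ has squared norm $\mu_4+d_3$, so substitution gives

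$$H(\tau):=D(u_\tau)+\tau\{\theta_\tau-\theta(Q)\}=-\tau^2/2+H_3\tau^3+H_4\tau^4+O(\tau^5).$$

Equation (A1) is the stationarity condition of this Lagrangian. Therefore $\theta_\tau-\theta(Q)=H'(\tau)$ and $y^2=2(H-\tau H')$. It follows that $\tau=y+2H_3y^2+(3H_4+10H_3^2)y^3+O(y^4)$, which yields $a_1,a_2,a_3$.

Now let $Q=\widehat P$ and write the weights as $(1+u)/N_h$. For real $\tau$, the function $D(u)+\tau\theta((1+u)Q)$ attains its minimum at positive weights, and a minimizer solves (A1). For probability weights $|\psi_u|\le1$. Thus for small $\tau$ the minimizer satisfies $\|u\|_\infty\le1/2$ and equals $u_\tau$. Every admissible $u$ therefore satisfies

$$D(u)\ge D(u_\tau)+\tau\{\theta_\tau-\theta((1+u)Q)\}.$$

This shows that $\ell(\Theta(\widehat P,y))=Ny^2$. For $y>0$ it also shows that $\ell>Ny^2$ to the left of $\Theta(\widehat P,y)$ and to the right of $\Theta(\widehat P,-y)$. The intermediate value theorem completes the proof. ∎

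*Proof of Theorem 1.* We have $(\widehat\delta-\delta_0)/\varepsilon=\zeta(\psi)+\frac\varepsilon2A(\zeta,\zeta)$. The first term is a sum of independent centered variables bounded by $\varepsilon$, with total variance $\sigma^2$. The second has mean zero and variance at most $1/N$.

The quantity $\widehat\sigma^2$ is a combination of within-stratum variances of placement values, with weights $\rho_hc_h^2\le1$. The Glivenko–Cantelli theorem and the law of large numbers give $\widehat\sigma-\sigma\to0$ in probability. By Lemma 1, for each $x>0$ and with probability tending to one, $\{\ell\le x^2\}$ is an interval with endpoints $\widehat\delta\mp\varepsilon x\widehat\sigma+O(\varepsilon^2)$. Lindeberg's theorem now gives the result. ∎

From now on assume (C1) and (C2). We may take $N$ large, and $c,C$ denote positive constants with the dependence allowed in Theorem 2. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $R=O_*(r)$ if every moment of $R/r$ is bounded.

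Put $q=\lceil N^{1/20}\rceil$. For a set $I$ of observations, let $\zeta_I=\sum_{i\in I}(\Delta_{W_i}-P_{h(i)})$, where $\Delta_w$ is a point mass. Thus $\zeta=\varepsilon(\zeta_I+\zeta_{I^c})$.

By (C1) there are a non-diseased stratum $a$ and a diseased stratum $a'$ such that $\omega=\min(P_a,P_{a'})$ has mass at least $c_*/(mn)$. Since $\omega\le n\,dG$, the image of $\omega$ under $z\mapsto G(z)$ has a density at most $n$ on $[0,1]$. On stratum $a$ we have $\psi=\text{const}-c_aG$, and $P_a\ge\omega$. Hence $\sigma\ge c$ and

$$1-\Big|\int e^{\mathrm iu\psi}\,dP_a\Big|\ge c\min(1,u^2),\qquad u\in\mathbb R.\tag{A2}$$

Indeed, for any phase $\vartheta$, the set of $v\in[0,1]$ with $uc_av$ within $c'\min(1,|u|)$ of $\vartheta+2\pi\mathbb Z$ has length $O(c')$. For small $c'$ this set carries at most half of the image of $\omega$.

We now divide $K$, and with it the scale of $\delta$, by $\sigma$. Thus $\sigma=1$ below. Part (ii) of the next lemma is a version of a device used in [13, 14].

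**Lemma 2.**

*(i) For a bounded kernel $f$ and nonempty sets $I_1,\dots,I_d$, we have $f(\zeta_{I_1},\dots,\zeta_{I_d})=O_*(\prod_j|I_j|^{1/2})$.*

*(ii) Let $J$ be a set of observations from stratum $h$, independent of a $\sigma$-field $\mathcal G$. Let $T=T_0+\sum_{i\in J}f(W_i)+R$ be real, where $T_0$ and the function $f$ are $\mathcal G$-measurable. Suppose that:*

* *$R=O_*(N^{-1/5})$;*
* *$R$ is a sum of at most $N^C$ terms, each bounded by $N^C$ and depending, given $\mathcal G$, on at most four observations of $J$;*
* *$|J|\,(1-|\int e^{\mathrm if}dP_h|)\ge cq$ w.o.p.*

*Then $Ee^{\mathrm iT}$ is negligible.*

*Proof.* (i) Center the kernel and expand an even moment. A term vanishes unless every index occurs at least twice. An index shared by two or more positions has at most $\prod|I_j|^{1/2}$ possible values, where the product is over those positions.

(ii) Replace $e^{\mathrm iR}$ by its Taylor polynomial of degree $p-1$, at a cost of $O(N^{-p/5})$. This leaves polynomially many terms of polynomial size. In each term, at least $|J|-4p$ observations occur only through $e^{\mathrm if(W_i)}$. Integrating these out gives a factor that is at most $e^{-cq+4p}$ w.o.p. Since $p$ is arbitrary, the claim follows. ∎

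Fix $x\ne0$. We consider endpoints that satisfy, w.o.p.,

$$L_x=\widehat\delta-\varepsilon x\widehat\sigma+\sum_{j=2}^5\varepsilon^je_j(x,\widehat P)+O(\varepsilon^6),\tag{A3}$$

where $e_j$ is a polynomial in $x$ with regular coefficients and $e_j(-x,\cdot)=(-1)^je_j(x,\cdot)$.

Substitute $\widehat P=P+\varepsilon\zeta$. Taylor's theorem and Lemma 2(i) show that, w.o.p.,

$$\big|(L_x-\delta_0)/\varepsilon-(U-x)\big|\le N^{-9/4},\tag{A4}$$

where

$$U=\zeta(\psi)+\frac\varepsilon2A(\zeta,\zeta)+\sum_{j=1}^4\varepsilon^j\sum_{d=0}^j\Lambda_{jd}(\zeta,\dots,\zeta).\tag{A5}$$

Here $\Lambda_{jd}$ is a bounded symmetric kernel with $d$ arguments, and is polynomial in $x$. Every monomial of $U$ has odd total degree in $(\varepsilon,x,\zeta)$.

We need $\Lambda_{22}$ explicitly. Let $A\zeta=\int A(\cdot,w')\,d\zeta(w')$. The function $\psi$ at $\widehat P$ is $\psi+\varepsilon A\zeta$, recentered within strata. Hence $\widehat\sigma^2=1+\varepsilon\zeta(\chi)+\varepsilon^2V(\zeta,\zeta)+O_*(\varepsilon^3)$, where

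$$\chi=\Pi\psi^2+2A\psi,\qquad V(\zeta,\zeta)=\langle A\zeta,A\zeta\rangle+2\zeta(\psi\cdot A\zeta)-\sum_h\rho_h^{-1}\zeta(1_h\psi)^2,\tag{A6}$$

and $1_h$ is the indicator of stratum $h$. Only $\widehat\sigma$ contributes to $\Lambda_{22}$, so

$$\Lambda_{22}=-\tfrac x2\big(V-\tfrac14\chi\otimes\chi\big).\tag{A7}$$

The next lemma is the main step.

**Lemma 3.** *There is $c_0>0$ such that $Ee^{\mathrm itU}$ is negligible, uniformly for $q\le|t|\le c_0N^2$.*

*Proof.* First let $|t|\le N^{3/4}$. Take $J$ in stratum $a$ with $|J|=\lceil q\max(1,N/t^2)\rceil$, and substitute $\zeta=\varepsilon(\zeta_J+\zeta_{J^c})$ in $tU$. Apart from $t\varepsilon\zeta_J(\psi)$, the terms involving $J$ are

$$O_*(|t|\varepsilon^2|J|^{1/2})=O_*(q^{1/2}N^{-1/4}).$$

By (A2), Lemma 2(ii) applies with $f=t\varepsilon\psi$.

Two ranges remain.

* **Case A:** $N^{3/4}<|t|\le N^{5/4}$. Put $s=t\varepsilon^3$ and $h=a'$.
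* **Case B:** $N^{5/4}<|t|\le c_0N^2$. Put $s=t\varepsilon^4$ and $h=a$.

In both cases $N^{-3/4}\le|s|\le c_0$. Let $M=\lfloor c_0/|s|\rfloor$, so that $c_0/2\le|s|M\le c_0$. Fix disjoint index sets $I$ in stratum $a$ and $J$ in stratum $h$, with $|I|=q^2M$ and $|J|=q^3M$. This is possible because $q^3M=O(N^{9/10})$.

*Step 1: symmetrization.* Split the line into $4q$ intervals of equal $\omega$-mass $\omega_0\asymp1/q$. At least $2q$ of them have mass at most $(m+n)/(2q)$ under the sum of all the stratum laws. Label $2q$ such intervals from left to right as $C_1,T_1,\dots,C_q,T_q$.

By the Chernoff bound, w.o.p. every $C_l$ contains at least $M$ observations of $I$. On that event, let $\xi_{l1},\dots,\xi_{lM}$ be the first $M$ of them. Otherwise select nothing. Let $\mathcal C$ be generated by the interval memberships of the observations in $I$ and by the values of all unselected observations.

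Given $\mathcal C$, the $\xi_{lj}$ are independent with laws $P_a(\cdot\mid C_l)$. Replace them by conditionally independent copies $\xi'_{lj}$. The new sample has the same law as the old one. If $U'$ is its value of $U$, then

$$|Ee^{\mathrm itU}|^2\le E\,|E(e^{\mathrm itU}\mid\mathcal C)|^2=Ee^{\mathrm it(U-U')}.$$

Let $\eta=\sum_{l,j}(\Delta_{\xi_{lj}}-\Delta_{\xi'_{lj}})$. Let $\mathcal G$ be generated by all variables outside $J$, including the copies. Split $\zeta$ into its parts from $I$, from $J$ and from the remaining observations, and expand $U$ and $U'$.

Terms without a factor from $I$ cancel. Terms without a factor from $J$ are $\mathcal G$-measurable. A term of $\varepsilon^j\Lambda_{jd}$ with both factors has $j\ge d\ge2$, and by Lemma 2(i) it is $O_*(\varepsilon^{j+2}|I|^{1/2}|J|^{1/2})$. In Case B we also have $A(\eta,\zeta_J)=0$, since $A$ vanishes within a stratum. Therefore

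$$t(U-U')=T_0+s\sum_{i\in J}g(W_i)+R,\qquad R=O_*(|s|\varepsilon q^{5/2}M)=O_*(N^{-3/8}),\tag{A8}$$

where $g=\int K(w,\cdot)\,d\eta(w)$ in Case A and $g=2\int\Lambda_{22}(w,\cdot)\,d\eta(w)$ in Case B.

*Step 2: the form of $g$.* In Case A, $g(z)$ equals $\eta(-\infty,z)$ times a constant of order one.

In Case B, the functions $A\eta$ and $A\zeta_J$ vanish on stratum $a$, so the middle term of $V$ does not contribute. By (A6) and (A7), after absorbing a constant in $T_0$,

$$g(z)=-x\int\Big\{\Gamma(w\vee z)-\sum_{r=1}^n\gamma_r\bar G_r(w)\bar G_r(z)-\frac{\psi(w)\psi(z)}{\rho_a}-\frac{\chi(w)\chi(z)}4\Big\}d\eta(w).\tag{A9}$$

Here $\bar G_r=1-G_{[r]}$ and $\Gamma=\sum_r\gamma_r\bar G_r$, with constants $c\le\gamma_r\le C$. The first two terms come from the covariance of $1\{w<Y_{[r]}\}$ and $1\{z<Y_{[r]}\}$.

In both cases the integrand has bounded variation in $w$, uniformly in $z$. Since the $C_l$ are disjoint, $|g|\le CM$, with $C$ independent of $c_0$. Choose $c_0$ so that $|sg|\le1$. Then

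$$1-\Big|\int e^{\mathrm isg}\,dP_h\Big|\ge c\,s^2\operatorname{Var}_{P_h}(g).\tag{A10}$$

*Step 3: the variance of $g$.* In Case A define $\Gamma(w)=\omega(w,\infty)$. In both cases, $-d\Gamma\ge c\,d\omega$ and $\Gamma$ varies by at most $C/q$ on each $C_l$. Put

$$D_l=\sum_{j=1}^M\{\Gamma(\xi_{lj})-\Gamma(\xi'_{lj})\},\qquad \mathbf D=(D_2,\dots,D_q).$$

Let $\bar g(B)$ be the $\omega$-average of $g$ over an interval $B$. Since $P_h\ge\omega$,

$$\operatorname{Var}_{P_h}(g)\ge\omega_0\min_u\sum_B\{\bar g(B)-u\}^2,$$

where $B$ runs over the $2q$ labeled intervals.

In Case A, $\bar g(T_l)=0$, and $\bar g(C_l)$ is $D_l/\omega_0$ times a constant of order one. In Case B, $\int\Gamma(w\vee z)\,d\eta(w)=\sum_{l'>l}D_{l'}$ for $z\in T_l$. By (A9), the vector of differences $\bar g(T_{l-1})-\bar g(T_l)$ is then $-x\mathbf D$ plus an element of a nonrandom subspace $\mathcal U$ of dimension at most $n+2$. Taking $\mathcal U=\{0\}$ in Case A, we obtain in both cases

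$$\operatorname{Var}_{P_h}(g)\ge\frac cq\operatorname{dist}^2(\mathbf D,\mathcal U).$$

Given $\mathcal C$, the $D_l$ are independent. Each is a sum of $M$ i.i.d. symmetric terms bounded by $C/q$. Each term has variance at least $c/q^2$, because with probability at least $c$ the points $\xi_{lj}$ and $\xi'_{lj}$ fall in the first and last thirds of $C_l$, measured by $\omega$.

Let $\widetilde{\mathbf D}=q\mathbf D/\sqrt M$. By the Paley–Zygmund inequality, each coordinate exceeds $c$ in absolute value with probability at least $c$. Hence $|\widetilde{\mathbf D}|^2\ge cq$ w.o.p. By Hoeffding's inequality, w.o.p. the inner product of $\widetilde{\mathbf D}$ with each vector of an orthonormal basis of $\mathcal U$ is at most $q^{1/4}$ in absolute value. Thus, w.o.p., $\operatorname{dist}^2(\widetilde{\mathbf D},\mathcal U)\ge cq$ and $\operatorname{Var}_{P_h}(g)\ge cM/q^2$.

By (A10), w.o.p.,

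$$|J|\Big(1-\Big|\int e^{\mathrm isg}\,dP_h\Big|\Big)\ge cq(sM)^2\ge cq.$$

Lemma 2(ii) applied to (A8) completes the proof. ∎

**Lemma 4.** *Under (A3), both $\Pr(L_x\le\delta_0)$ and $\Pr(L_x<\delta_0)$ equal*

$$\Phi(x)+\sum_{j=1}^3\varepsilon^j\pi_j(x)\Phi'(x)+O(\varepsilon^4),$$

*where the $\pi_j$ are polynomials with $\pi_j(-x)=(-1)^{j+1}\pi_j(x)$. Through order $\varepsilon^2$, this is the formal Edgeworth expansion of $\Pr(U\le x)$ based on the first four cumulants of $U$.*

*Proof.* Let $Z=\zeta(\psi)$. Since $U-Z=O_*(\varepsilon)$ and $q^6\varepsilon=O(1)$, for $|t|\le q$ we have

$$Ee^{\mathrm itU}=\sum_{p=0}^5\frac{(\mathrm it)^p}{p!}E\{e^{\mathrm itZ}(U-Z)^p\}+O(\varepsilon^5).\tag{A11}$$

The sum is a combination of terms $E\{e^{\mathrm itZ}f(\zeta,\dots,\zeta)\}$ with $f$ bounded and centered. Write such a form of degree $d$ as $\varepsilon^d\sum f(W_{i_1},\dots,W_{i_d})$. Group the index tuples by their strata and their pattern of coincidences.

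Suppose a pattern has $v$ distinct indices, of which $v_1$ occur once. Then $2v\le d+v_1$. The number of its tuples is $\varepsilon^{-2v}$ times a polynomial in $\varepsilon^2$. Each tuple contributes $\varepsilon^d\Psi(\mathrm i\varepsilon t)Ee^{\mathrm itZ}$, where

$$\Psi(u)=E\big\{f\,e^{u\sum\psi(W_i)}\big\}\big/E\,e^{u\sum\psi(W_i)}$$

and the sums run over the $v$ distinct indices. The function $\Psi$ is analytic and bounded on a fixed disc. It vanishes to order at least $v_1$ at zero, because $f$ is centered.

The pattern therefore contributes $Ee^{\mathrm itZ}$ times a series in nonnegative powers of $\varepsilon$. The total degree in $(\varepsilon,t)$ of each monomial has the parity of $d$. Also,

$$\log Ee^{\mathrm itZ}=-t^2/2+\sum_{r\ge3}b_r\varepsilon^{r-2}(\mathrm it)^r,\qquad|b_r|\le C^r.$$

Since $\varepsilon|t|^3\le1$, truncating these series gives

$$Ee^{\mathrm itU}=e^{-t^2/2}\Big\{1+\sum_{j=1}^4\varepsilon^jS_j(\mathrm it,x)\Big\}+O(\varepsilon^5),\qquad|t|\le q.\tag{A12}$$

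The $S_j$ are polynomials with bounded coefficients, and $S_j(0,x)=0$. By the parity of $U$, a monomial $(\mathrm it)^px^r$ occurs in $S_j$ only if $j+p+r$ is even.

Let $\mathcal E$ be the function with $\mathcal E(-\infty)=0$ whose Fourier–Stieltjes transform $\widehat{\mathcal E}$ is the main term of (A12). Esseen's inequality [18, Section XVI.3] states that

$$\sup_u|\Pr(U\le u)-\mathcal E(u)|\le\frac1\pi\int_{-T}^T\frac{|Ee^{\mathrm itU}-\widehat{\mathcal E}(t)|}{|t|}\,dt+\frac{24\sup|\mathcal E'|}{\pi T}.$$

Take $T=c_0N^2$. The integrand is bounded for $|t|\le N^{-3}$. By (A12), the range $N^{-3}\le|t|\le q$ contributes $O(\varepsilon^5\log N)$. The rest is negligible by Lemma 3. The bound is therefore $O(\varepsilon^4)$, and by (A4) both probabilities in the lemma equal $\mathcal E(x)+O(\varepsilon^4)$.

The term $(\mathrm it)^pe^{-t^2/2}$ inverts to $-\mathrm{He}_{p-1}\Phi'$, where $\mathrm{He}$ denotes a Hermite polynomial. This gives the stated parity.

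The coefficients in (A12) depend on $N$ only through the $\rho_h$. They can thus be identified by letting $N\to\infty$ with $P$ fixed. The expansion of the sum in (A11) also holds for complex $|t|\le1$, and the Taylor coefficients of that sum match the moments of $U$ up to $O(\varepsilon^6)$. By Cauchy's estimates, the $S_j$ are the polynomials formed from the cumulants of $U$.

Finally, each nonconstant term of $U$ has the form $\varepsilon^{j+d}\sum f(W_{i_1},\dots,W_{i_d})$ with $j\ge d-1$. In a joint cumulant of $r$ such terms only connected index tuples contribute, which leaves at most $\sum d-r+1$ free indices. The $r$th cumulant is therefore $O(\varepsilon^{r-2})$. Cumulants beyond the fourth do not affect $S_1$ or $S_2$. ∎

*Proof of Theorem 2.* Take $\iota=0$ for (2) and $\iota=1$ for (3). By Lemma 1, the confidence set is w.o.p. $[L_x,L_{-x}]$, where

$$L_x=\Theta\big(\widehat P,\ \varepsilon x(1+\iota\varepsilon^2\widehat b)^{1/2}\big).$$

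This has the form (A3). By Lemma 4, the coverage equals

$$\Pr(L_x\le\delta_0)-\Pr(L_{-x}<\delta_0)+O(\varepsilon^4)=1-\alpha+2\varepsilon^2\pi_2(x)\Phi'(x)+O(\varepsilon^4).\tag{A13}$$

It remains to show that $\pi_2(x)=-(1-\iota)bx/2$.

Let $\dot a$ be the centered influence function of $a_2$ at $P$. Then $U=u_0+\zeta(g)+\frac\varepsilon2B(\zeta,\zeta)+O_*(\varepsilon^3)$, where

$$u_0=\varepsilon x^2H_3+\varepsilon^2\{x^3(H_4+2H_3^2)-\iota bx/2\},$$

$$g=\psi-\tfrac12\varepsilon x\chi+\varepsilon^2x^2\dot a,\qquad B=A-\varepsilon x\big(V-\tfrac14\chi\otimes\chi\big).$$

We group indices as in Lemma 4 and use $A(w,w)=0$. Up to $O(\varepsilon^3)$, the cumulants of $U$ are

$$\kappa_1=u_0+\tfrac\varepsilon2EB(\zeta,\zeta),\qquad\kappa_2=\langle g,g\rangle+\tfrac12\varepsilon^2\lambda_4,$$

$$\kappa_3=\varepsilon\Big\{\int g^3dP+3\langle g,Bg\rangle\Big\},\qquad\kappa_4=\varepsilon^2(\mu_4-3\nu+12\lambda_2+12\lambda_3).$$

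Put $d_4=\langle\chi,\chi\rangle=\mu_4-\nu+4\lambda_2+4\lambda_3$. From (A6),

$$\langle\psi,\chi\rangle=d_1,\qquad\langle\psi,V\psi\rangle=d_3,\qquad EV(\zeta,\zeta)=\lambda_4-\beta.$$

Along the path $(1+u\psi)P$ at $u=0$, the function $\psi$ has derivative $A\psi-v_h$ on stratum $h$. Hence $\sigma^2$, $\int\psi^3dQ$ and $\langle\psi,A\psi\rangle$ have derivatives $d_1$, $\mu_4+3\lambda_2-3\nu$ and $2\lambda_2+2\lambda_3$. It follows that $\langle\psi,\dot a\rangle=\mu_4/3+d_3-H_3d_1$. Thus

$$\begin{aligned}
\kappa_1&=\varepsilon x^2H_3+\varepsilon^2\big\{x^3(H_4+2H_3^2)+\tfrac x2(\beta-\lambda_4+\tfrac14d_4-\iota b)\big\},\\
\kappa_2&=1-\varepsilon xd_1+\varepsilon^2\big\{x^2(\tfrac14d_4+\tfrac23\mu_4+2d_3-2H_3d_1)+\tfrac12\lambda_4\big\},\\
\kappa_3&=\varepsilon d_2+\varepsilon^2x(\tfrac34d_1^2-\tfrac32d_4-3d_3),\\
\kappa_4&=\varepsilon^2(3d_4-2\mu_4).
\end{aligned}$$

Let $z=(x-\kappa_1)/\kappa_2^{1/2}$ and $\bar\kappa_3=\kappa_3/\kappa_2^{3/2}$. Through order $\varepsilon^2$, the Edgeworth expansion can be written in Cornish–Fisher form as $\Phi(z^*)$, where

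$$z^*=z-\frac{\bar\kappa_3}6(z^2-1)-\frac{\kappa_4}{24}(z^3-3z)+\frac{\bar\kappa_3^2}{36}(4z^3-7z).$$

To the same order,

$$\begin{aligned}
z&=x+\frac{\varepsilon d_2x^2}6+\varepsilon^2x^3\Big(\frac{d_1^2}8+\frac{d_1d_2}4-\frac{d_2^2}{18}-\frac{d_3}2-\frac{d_4}8-\frac{\mu_4}{12}\Big)+\varepsilon^2x\Big(\frac{\lambda_4}4-\frac\beta2-\frac{d_4}8+\frac{\iota b}2\Big),\\
\bar\kappa_3&=\varepsilon d_2+\varepsilon^2x\big(\tfrac34d_1^2+\tfrac32d_1d_2-3d_3-\tfrac32d_4\big).
\end{aligned}$$

On substitution, the terms in $\varepsilon x^2$ and $\varepsilon^2x^3$ cancel, leaving

$$z^*=x+\frac{\varepsilon d_2}6+\varepsilon^2x\Big(\frac{\lambda_4}4-\frac\beta2-\frac{d_3}2-\frac{\mu_4}4+\frac{d_1^2}8+\frac{d_1d_2}4-\frac{7d_2^2}{36}+\frac{\iota b}2\Big).$$

Formula (1) can be rewritten as

$$b=\frac{\mu_4}2+\beta+d_3-\frac{\lambda_4}2-\frac{d_1^2}4-\frac{d_1d_2}2+\frac{5d_2^2}{12}.$$

The last bracket in $z^*$ is therefore $d_2^2/72-(1-\iota)b/2$. Expanding $\Phi(z^*)$ about $x$ gives $\pi_2(x)=-(1-\iota)bx/2$. Together with (A13), this proves (2) and (3). ∎

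*Proof of Proposition 1.* We return to the original scale of $\delta$.

(i) Let $\widehat s_j$ be the central sample moments of the values $\widehat F(Y_{[r]s})$, where $\widehat F=m^{-1}\sum_i\widehat F_{[i]}$. The interval of [7] is the set where the one-sample EL ratio for their mean is at most $nl\,y^2$, with $y=\varepsilon x\widetilde\sigma/\widehat s_2^{1/2}$. Here $\widetilde\sigma^2$ is $\widehat\sigma^2$ with the contribution of stratum $h$ divided by $1-\varepsilon^2/\rho_h$.

The proof of Lemma 1, applied to a linear functional, gives the endpoint

$$\widehat\delta-\widehat s_2^{1/2}y+\frac{\widehat s_3}{3\widehat s_2}y^2+\cdots.$$

Since $s_2>0$ by (C1), this has the form (A3). The coefficient $e_2$ is $\widetilde a_2x^2$, where $\widetilde a_2=\sigma^2s_3/(3s_2^2)$, and $e_3$ has degree at most three. Repeating the preceding calculation gives

$$z^*=x+\varepsilon\{d_2/6+(H_3-\widetilde a_2/\sigma)x^2\}+\varepsilon^2r(x),$$

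where $r$ has degree at most three. The coefficient of $x^5$ in $p=2\pi_2$ is therefore (4). A factor $1+b'/N$ changes only the linear term of $r$.

For an example, take $F(z)=z$ and $G(z)=z^2$ on $[0,1]$, with $m=n$, $k=l$ and random ranking. Direct integration gives $\sigma H_3=-67/(819m)$ and $\widetilde a_2=-26/(225m)$. Hence (4) is nonzero.

(ii) The placement values have variance $1/18$ in each stratum. Thus $\widehat\delta$ is asymptotically normal with variance

$$\frac1{18}\cdot\frac14\Big(\frac1k+\frac1{3k}+\frac1{2k}+\frac1{2k}\Big)=\frac7{216k}.$$

Because $l_1=l_2$, the ratio in [7] is the ordinary EL ratio for the mean of the placement values. After scaling it equals $2k(\widehat\delta-\delta_0)^2/S^2+o_p(1)$, where the pooled within-stratum variance $S^2$ tends to $1/18$. The limit is $\frac76\chi^2_1$. ∎

*Proof of Proposition 2.* Here $\delta_0=1/2$, and $S=N\widehat\delta$ is binomial with parameters $N$ and $1/2$. When $\widehat\delta=1/2+O(\varepsilon)$, we have $\widehat\sigma=1/2+O(\varepsilon^2)$, $a_2(\widehat P)=O(\varepsilon)$ and $\widehat b=O(1)$. By Lemma 1, up to a negligible event, coverage occurs exactly when $|S-N/2|\le x\sqrt N/2+o(1)$.

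For infinitely many even $N$, the fractional part of $x\sqrt N/2$ lies in $[0.1,0.2]$. For these $N$ put $j=\lfloor x\sqrt N/2\rfloor$. By Stirling's formula, the coverage is $2\Phi\{(2j+1)/\sqrt N\}-1+O(N^{-1})$. Since $2j+1\ge x\sqrt N+0.6$, it exceeds $1-\alpha$ by at least $cN^{-1/2}$ for all large such $N$. ∎
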